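# Near-Optimal Oracle Rates for Finite-State Monotone Graphon Mean-Field Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how fast a monotone Graphon Mean-Field Game (GMFG) can be learned from $T$ calls to an action-value oracle. We assume finite state and action spaces, known transitions that do not depend on the aggregate, and rewards that are Lipschitz in the aggregate. The rewards and graphons are unknown, and computation between calls is not counted. For fixed spaces, horizon and Lipschitz constant, the minimax exploitability of the unregularized game is $\tilde\Theta(T^{-3/2})$ under weak monotonicity and $\tilde\Theta(T^{-2})$ under strict weak monotonicity. For $\gamma$-Hölder graphons with $0<\gamma\le1$, both rates gain a factor $T^{-\gamma}$. All these rates beat the $T^{-1}$ barrier for general monotone problems. Strictness changes the exponent, although it comes with no modulus, because it forces the graphons to be positive semidefinite. One algorithm attains all the upper bounds for every regularization level $\lambda\ge0$, and it tolerates oracle errors nearly of the order of the target accuracy. The lower bounds hold for all randomized learners.

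## 1 Introduction

A GMFG describes a continuum of agents who interact through a weighted network [Parise and Ozdaglar, 2019; Cui and Koeppl, 2022]. A learner in such a game assigns policies to the population, lets it play, and observes the resulting action values. Every round requires the whole population to adopt new policies, so the number of rounds is a basic measure of cost.

Zhang et al. [2023] proved the first discrete-time rate for monotone GMFGs in this model and left the lower bound open. Faster algorithms have followed (Table 1). With finitely many states and Lipschitz rewards, the equilibrium problem is a monotone inclusion over occupancy measures [Hu and Zhang, 2024]. General methods for such inclusions give exploitability $O(T^{-1})$ [Cai et al., 2024]. This order cannot be improved for arbitrary monotone operators [Ouyang and Xu, 2021], which makes $T^{-1}$ the natural guess for the optimal rate.

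We show that the optimal rate is faster, and that it depends on whether the monotonicity inequality is strict. The second fact has no analogue for general monotone operators. Adding a tiny multiple of the identity makes any such operator strictly monotone, so strictness cannot affect a worst-case rate. This perturbation is unavailable in a GMFG, where rewards see the population only through the graphon.

The proofs face three difficulties. First, strictness is qualitative and must be turned into a quantitative bound. Second, a graphon has few large singular values, but the learner knows neither the corresponding directions nor the rewards. The rewards are nonlinear, so a linear model fitted at one policy need not be valid at another. Third, the hard instances must use a bounded nonnegative graphon and one reward function shared by all players.

For the first difficulty, we derive a Lyapunov inequality from monotonicity and solve it for the graphon. For the second, we show that any unexpectedly large change in rewards must point partly along the leading singular directions. The learner can therefore find these directions while playing, and it handles them with a cutting-plane method. For the third, we encode a Gaussian linear system in a graphon and use degrees to give players different roles.

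**Main Contributions.** Consider finite state and action spaces, known aggregate-independent transitions, and Lipschitz rewards. Let the graphons be $\gamma$-Hölder with $0\le\gamma\le1$, where $\gamma=0$ allows all measurable graphons.

- With at least two states, a graphon supports a strictly weakly monotone game if and only if it is positive semidefinite (Theorem 4.1).
- Exploitability $O(T^{-3/2-\gamma})$ is attainable in weakly monotone games, and $O(T^{-2-\gamma})$ in strictly weakly monotone games (Theorem 5.3). The algorithm does not need to know $\gamma$ or which case holds.
- Both rates are optimal up to logarithms, already for unregularized games with four states, four actions and horizon two (Theorem 6.1).
- For small $\lambda>0$, we obtain the optimal power of $1/\lambda$ in the number of rounds needed to reach accuracy $\lambda^2$ in the metric of Zhang et al. (Theorem 5.4 and Corollary 6.2).

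Our bounds are polynomial in the horizon and in the numbers of states and actions. We do not claim that this dependence is optimal.

**Table 1.** Guarantees after $T$ oracle rounds. The metric $D$ is defined in Section 3. The first two rows do not assume Lipschitz rewards.

| | Heterogeneity | Monotonicity | Guarantee | Matching bound for all learners |
|---|---|---|---|---|
| Zhang et al. [2023] | Yes | Strict, $\lambda>0$ | $D=\tilde O(T^{-1/2})$ | No |
| Dong et al. [2024] | Yes | Weak, $\lambda>0$ | $D=O(T^{-1})$ | No |
| Aydın et al. [2026] | No | Weak | $\mathrm{Exploit}=O(T^{-1/2})$ | No |
| Guillou et al. [2026] | No | Strong | $\mathrm{Exploit}=O(T^{-1})$ | No |
| Cai et al. [2024], applied to GMFGs | Yes | Weak | $\mathrm{Exploit}=O(T^{-1})$ | No |
| **This work** | Yes | Weak | $\mathrm{Exploit}=O(T^{-3/2-\gamma})$ | Up to logarithms |
| **This work** | Yes | Strict | $\mathrm{Exploit}=O(T^{-2-\gamma})$ | Up to logarithms |

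## 2 Related Works

The monotone condition goes back to Lasry and Lions [2007]. Perrin et al. [2020] and Pérolat et al. [2022] used it to analyze continuous-time learning dynamics. In discrete time, besides the works in Table 1, Isobe et al. [2025] proved geometric convergence for regularized homogeneous games. The tightness results of Aydın et al. and Guillou et al. concern their own iterations.

The closest complexity results are for bilinear matrix games. Karmarkar et al. [2026] solve these with $\tilde O(\varepsilon^{-2/3})$ matrix-vector products. Matching lower bounds are due to Kornowski and Shamir [2025] for deterministic algorithms and to Wu and Fang [2026] for randomized ones. We borrow from Karmarkar et al. the principle that each query either makes progress or exposes one of few large directions. Their method fits a matrix to the payoffs and relies on linearity. Loginov et al. [2026] beat $T^{-1}$ for monotone operators in a different situation, where the feasible set is a known $\ell_1$ ball and smoothness is Euclidean.

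Our algorithm also uses established tools: the splitting step of Tseng [2000], space dilation along gradient differences [Shor and Zhurbenko, 1971], the center-of-gravity method [Levin, 1965], accuracy certificates [Nemirovski et al., 2010], and recursive regularization [Allen-Zhu, 2018; Chen and Luo, 2024]. The lower bound uses the idea that adaptive queries leave a fresh corner of a random matrix unexplored [Braverman et al., 2020].

**Notation.** We identify a graphon $W$ with the operator $(Wf)(\alpha)=\int_0^1W(\alpha,\beta)f(\beta)\,d\beta$ on $L^2[0,1]$. Its singular values are $s_1(W)\ge s_2(W)\ge\cdots$. It is positive semidefinite (PSD) if $\langle f,Wf\rangle\ge0$ for all $f$. We write $\|x\|_M^2=\langle x,Mx\rangle$ and $t_+=\max\{t,0\}$. Constants $c,C>0$ are absolute, as are the constants hidden by $O(\cdot)$ in Sections 5 and 6 and the appendix. Tildes hide logarithmic factors. All functions and algorithms are measurable.

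## 3 Preliminaries

### 3.1 Graphon Mean-Field Games

Players are indexed by $\alpha\in[0,1]$. They share a state space $\mathcal S$ of size $S\ge2$, an action space $\mathcal A$ of size $A$, a horizon $H$, an initial law $\mu_1$, and transition kernels $P_h(\cdot\mid s,a)$. Each stage has a symmetric graphon $W_h:[0,1]^2\to[0,1]$. A profile $\pi$ of Markov policies induces state laws $\mu_h^\alpha$ and aggregates

$$z_h^\alpha=\int_0^1W_h(\alpha,\beta)\mu_h^\beta\,d\beta .$$

The rewards $r_h(s,a,z)\in[0,1]$ are defined for sub-probability vectors $z$ on $\mathcal S$. For $\lambda\ge0$, a player who uses $\tilde\pi$ against the flow $\mu$ earns

$$J^{\lambda,\alpha}(\tilde\pi,\mu)=\mathbb E^{\tilde\pi}\sum_{h=1}^H\big[r_h(s_h,a_h,z_h^\alpha)-\lambda\log\tilde\pi_h(a_h\mid s_h)\big].$$

The exploitability of a profile $\pi$ with induced flow $\mu$ is

$$\mathrm{Exploit}(\pi)=\int_0^1\Big[\max_{\tilde\pi}J^{\lambda,\alpha}(\tilde\pi,\mu)-J^{\lambda,\alpha}(\pi^\alpha,\mu)\Big]d\alpha .$$

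It vanishes exactly at a Nash equilibrium (NE). For $\lambda>0$ and an NE $(\pi^*,\mu^*)$, we also use the metric of Zhang et al.,

$$D(\pi)=\int_0^1\sum_h\mathbb E_{s\sim\mu_h^{*,\alpha}}\mathrm{KL}\big(\pi_h^{*,\alpha}(\cdot\mid s)\,\|\,\pi_h^\alpha(\cdot\mid s)\big)\,d\alpha .$$

**Assumption 3.1.** For a known $L>0$ and all $h,s,a,z,z'$, we have $|r_h(s,a,z)-r_h(s,a,z')|\le L\|z-z'\|_1$.

For $0<\gamma\le1$, let $\mathcal W_\gamma$ be the set of graphons with $|W(\alpha,\beta)-W(\alpha',\beta)|\le|\alpha-\alpha'|^\gamma$. Let $\mathcal W_0$ be the set of all graphons.

### 3.2 Monotone Conditions

Let $\rho,\tilde\rho:[0,1]\to\Delta(\mathcal S\times\mathcal A)$, and let $z,\tilde z$ be the aggregates of their state marginals under $W_h$. Define

$$\Gamma_h(\rho,\tilde\rho)=\int_0^1\big\langle\rho^\alpha-\tilde\rho^\alpha,\ r_h(\cdot,\cdot,z^\alpha)-r_h(\cdot,\cdot,\tilde z^\alpha)\big\rangle\,d\alpha .$$

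**Definition 3.2.** The game is *weakly monotone* if $\Gamma_h\le0$ for all $h$. It is *strictly weakly monotone* if, in addition, $\Gamma_h(\rho,\tilde\rho)<0$ whenever $z$ and $\tilde z$ differ on a set of positive measure.

Zhang et al. ask for strictness whenever $\rho\ne\tilde\rho$. Since $\Gamma_h$ always vanishes when the aggregates agree, we use the weaker requirement above. For constant graphons it is satisfied by the usual strictly monotone couplings.

### 3.3 The Oracle

The learner knows $\mathcal S,\mathcal A,H,\mu_1,P,L$ and $\lambda$. In one *round* it submits a profile $\pi$. It then receives the action values $Q_h^{\lambda,\alpha}(s,a,\pi^\alpha,\mu)$ for all $\alpha,h,s,a$, where $\mu$ is the flow induced by $\pi$. The oracle has *error* $\zeta_0$ if every returned value is within $\zeta_0$ of the truth. The errors may be adversarial.

The Bellman equation $Q_h=r_h+P_hV_{h+1}$ lets the learner recover every $r_h(s,a,z_h^\alpha)$ to within $2\zeta_0$. We count rounds only, and we treat the convex programs and integrals between rounds as exact.

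## 4 Graphons of Strictly Monotone GMFGs

Weak monotonicity places no restriction on the graphon, since the rewards may be constant. Strictness does restrict it.

**Theorem 4.1.** *Consider a weakly monotone game whose rewards are continuous in $z$. The graphon $W_h$ is PSD in each of the following cases.*

1. *The game is strictly weakly monotone.*
2. *$W_h>0$ almost everywhere, and $\Gamma_h(\rho,\tilde\rho)<0$ for at least one pair $\rho,\tilde\rho$.*

*Conversely, if all $W_h$ are PSD, the rewards $r_h(s,a,z)=1-z(s)$ give a strictly weakly monotone game.*

Every graphon satisfies $\sum_js_j^2\le1$, whereas a PSD graphon satisfies $\sum_js_j\le1$. This difference produces the two exponents in our rates. Case 2 shows that, on positive graphons, the slower rate can arise only if $\Gamma_h\equiv0$ at some stage.

The theorem also gives a test for models. For $t>0$, the exp-graphon $\tanh(t\alpha\beta)$ used in the experiments of Zhang et al. violates $W(\alpha,1)^2\le W(\alpha,\alpha)W(1,1)$ for small $\alpha>0$. It is therefore not PSD, and no continuous reward is strictly weakly monotone on it.

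## 5 Learning NE of Monotone GMFGs

Throughout this section the game is weakly monotone and Assumption 3.1 holds.

### 5.1 Operator Formulation

Represent a profile by its occupancy measures $x_h^\alpha(s,a)=\mu_h^\alpha(s)\pi_h^\alpha(a\mid s)$. These form a closed convex set $X\subset L^2([0,1];\mathbb R^{HSA})$ of diameter at most $R_0=\sqrt{2H}$. Every $x\in X$ is induced by the policy $x/\mu$, chosen arbitrarily where $\mu=0$. Define

$$F(x)_h^\alpha(s,a)=-r_h(s,a,z_h^\alpha),\qquad g(x)=\lambda\int_0^1\sum_{h,s,a}x_h^\alpha(s,a)\log\pi_h^\alpha(a\mid s)\,d\alpha,$$

with $g=+\infty$ outside $X$. Then $F$ is monotone on $X$, and $g$ is convex and lower semicontinuous. Moreover,

$$\mathrm{Exploit}(x)=\max_{\tilde x\in X}\big[\langle F(x),x-\tilde x\rangle+g(x)-g(\tilde x)\big]\le R_0\|v\|\quad\text{for all }v\in F(x)+\partial g(x).\tag{1}$$

Let $(Bu)_h(s)=LS\sqrt A\;W_h\sum_au_h(s,a)$. Assumption 3.1 and the Cauchy–Schwarz inequality give

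$$\|F(x)-F(x')\|\le\|B(x-x')\|.\tag{2}$$

Put $\kappa=LSA$. The nonzero singular values of $B$ are the nonzero numbers $\kappa s_j(W_h)$, each repeated $S$ times. In particular, $\|B\|\le\kappa$.

We translate $X$ so that it contains the origin, and we work in its closed linear span $\mathcal H$. We project $F$ onto $\mathcal H$ and restrict $B$ to $\mathcal H$. This preserves monotonicity, (1) and (2), and it does not increase any singular value. One round at $x\in X$ then yields an estimate $\hat F(x)$ with

$$\|\hat F(x)-F(x)\|\le\zeta:=2\sqrt{SAH}\,\zeta_0 .$$

Our bounds are expressed through

$$d(\sigma)=S\sum_{h,j}\log\Big(1+\frac{\kappa^2s_j(W_h)^2}{\sigma^2}\Big),\qquad k(\tau)=\min\{k\in\{1,2,\dots\}:d(k\tau)\le k\}.$$

The quantity $d(\sigma)$ is a soft count of the singular values of $B$ above $\sigma$. The learner knows neither $d$ nor $k(\cdot)$.

### 5.2 A Cutting-Plane Algorithm for Monotone GMFGs

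Let $\phi$ be lower semicontinuous, $\tau$-strongly convex, and finite exactly on $X$. Then $F+\partial\phi$ has a unique zero $x_\phi$. Indeed, $x\mapsto\mathrm{prox}_{t\phi}(x-tF(x))$ maps $X$ to itself with Lipschitz constant $\sqrt{1+t^2\kappa^2}/(1+t\tau)$, which is below one for small $t$.

Algorithm 1 halves a bound on the distance to $x_\phi$. It takes proximal steps in a metric $M$. If the rewards change more than $M$ predicts, it enlarges $M$ along the observed change. Otherwise the step yields a cut, which reweights a Gaussian distribution over candidate solutions.

> **Algorithm 1** $\mathrm{Halve}(\phi,\tau,x_0,R)$
>
> Set $\delta=\tau R^2/16$ and $k=1$.
>
> 1. Start a *run* with $\sigma=k\tau$, $M=\sigma I$ and no stored cuts.
> 2. Let $c$ be the mean of $\mathcal N\big(x_0,\frac{\delta}{9\sigma}I\big)$ reweighted by $\exp(-\sum_i\ell_i)$, where the $\ell_i$ are the stored cuts. Let $w=\arg\min_{x\in X}\|x-c\|_M$ and query $\hat F(w)$.
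> 3. Let $y=\arg\min_x\{\langle\hat F(w),x\rangle+\phi(x)+\frac12\|x-c\|_M^2\}$. Query $\hat F(y)$ and set $\hat\Delta=\hat F(y)-\hat F(w)$.
> 4. *Dilation.* If $\|\hat\Delta\|_{M^{-1}}^2>\|y-w\|_M^2+\delta$, replace $M$ by $M+\hat\Delta\otimes\hat\Delta/\|\hat\Delta\|_{M^{-1}}^2$. If the run now has more than $300k$ dilations, double $k$ and go to Line 1. If it does not, go to Line 2.
> 5. *Cut.* If no dilation occurred, set $v=M(c-y)+\hat\Delta$. If $v=0$, return $y$. Otherwise store $(y,v)$ and the cut $\ell(\xi)=\Big(1+\dfrac{3\langle v,\xi-c\rangle}{\sqrt\delta\,\|v\|_{M^{-1}}}\Big)_+$.
> 6. If the run has fewer than $800k$ cuts, go to Line 2.
> 7. Choose a probability vector $\omega$ that minimizes $\sum_i\omega_i\langle v_i,y_i-x_0\rangle+R\|\sum_i\omega_iv_i\|$. Return $\sum_i\omega_iy_i$.

The Gaussian in Line 2 lives on $x_0+E$, where $E$ is any finite-dimensional subspace containing the stored $v_i$. Its reweighted mean does not depend on $E$. When there are no cuts, $c=x_0$. All queries lie in $X$, so the algorithm uses only flows induced by the submitted policies.

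**Proposition 5.1.** *If $\|x_0-x_\phi\|\le R$ and $\zeta\le\tau R/100$, then Algorithm 1 uses $O(k(\tau))$ rounds and returns a point of $X$ within $R/2$ of $x_\phi$.*

Algorithm 2 turns this distance guarantee into small exploitability.

> **Algorithm 2** Learning an $\varepsilon$-NE
>
> 1. Set $\tau_0=\varepsilon/(50H)$, $m=\lceil\log_2(\kappa/\tau_0)\rceil$, $\tau_j=2^j\tau_0$ and $R_j=R_02^{-j}(j+1)^{-2}$. Pick $x_0\in X$ and set $\phi_0=g$.
> 2. For $j=1,\dots,m$, let $\phi_j=\phi_{j-1}+\frac{\tau_j}2\|\cdot-x_{j-1}\|^2$. Starting from $x_{j-1}$, apply $\mathrm{Halve}(\phi_j,\tau_j,\cdot,\cdot)$ three times, with radii $R_{j-1}$, $R_{j-1}/2$ and $R_{j-1}/4$. Call the result $x_j$.
> 3. Output the policy of $x^+=\mathrm{prox}_{g/\kappa}\big(x_m-\hat F(x_m)/\kappa\big)$.

### 5.3 Theoretical Analysis

**Theorem 5.2.** *Let the game be weakly monotone and satisfy Assumption 3.1. Let $\lambda\ge0$, $0<\varepsilon\le LSAH$ and*

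$$\zeta_0\le\frac{\varepsilon}{2\cdot10^4\,H\sqrt{SA}\,m^2}.$$

*Then Algorithm 2 outputs a profile with $\mathrm{Exploit}\le\varepsilon$ after $O\big(\sum_{j=1}^mk(\tau_j)\big)$ rounds.*

If all graphons have rank at most $n$, as in a block model with $n$ communities, this is $O(SHn\log^2(2LSAH/\varepsilon))$ rounds. Combining Theorems 4.1 and 5.2 gives our main upper bound.

**Theorem 5.3.** *In the setting of Theorem 5.2, let all graphons belong to $\mathcal W_\gamma$ for some $\gamma\in[0,1]$. Set $p=1+\gamma$ if the game is strictly weakly monotone, or more generally if all graphons are PSD. Otherwise set $p=\frac12+\gamma$. Then Algorithm 2 uses*

$$O\Big((SH)^{\frac p{1+p}}\big(LSAH/\varepsilon\big)^{\frac1{1+p}}\Big)$$

*rounds. Thus, for $T\ge CSH$, a budget of $T$ exact rounds suffices for*

$$\mathrm{Exploit}=O\Big(\frac{LSAH}{T}\Big(\frac{SH}T\Big)^{p}\Big).$$

For Lipschitz graphons the two rates are $T^{-5/2}$ and $T^{-3}$. When $\lambda>0$, Algorithm 1 can be applied to $g$ itself and converges geometrically.

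**Theorem 5.4.** *Let the game and $p$ be as in Theorem 5.3, let $0<\lambda\le LSAH$, and let the oracle be exact. For $0<\varepsilon<1$, a profile with $D\le\varepsilon$ can be learned in*

$$O\Big((SH)^{\frac p{1+p}}\big(LSAH/\lambda\big)^{\frac1{1+p}}\log\frac{2LSAH}{\lambda\varepsilon}\Big)$$

*rounds.*

## 6 Lower Bounds

In this section $S=A=4$, $H=2$ and $L=1$. The graphons belong to $\mathcal W_\gamma$ for a given $\gamma\in[0,1]$, and the oracle is exact.

**Theorem 6.1.** *Let $\lambda=0$ and $T\ge C$. For every randomized learner that uses at most $T$ rounds, the following hold.*

1. *On some weakly monotone game, its output has $\mathrm{Exploit}\ge c\,T^{-3/2-\gamma}(\log T)^{-3/2}$ with probability at least $2/3$.*
2. *On some strictly weakly monotone game, its output has $\mathrm{Exploit}\ge c\,T^{-2-\gamma}(\log T)^{-1}$ with probability at least $2/3$.*

*Both statements remain true if the learner knows the rewards and observes all aggregates in every round.*

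**Corollary 6.2.** *Let $\lambda>0$ be sufficiently small. A learner that attains $D\le\lambda^2$ with probability at least $1/2$ on every weakly monotone game needs $\tilde\Omega(\lambda^{-1/(3/2+\gamma)})$ rounds. On strictly weakly monotone games it needs $\tilde\Omega(\lambda^{-1/(2+\gamma)})$ rounds.*

These bounds match Theorems 5.3 and 5.4 up to logarithms.

## 7 Conclusion

For finite-state GMFGs with Lipschitz rewards and known aggregate-independent transitions, the optimal oracle exponent is $3/2+\gamma$ under weak monotonicity and $2+\gamma$ under strict weak monotonicity. This answers the lower-bound question of Zhang et al. in that setting. We have not determined the optimal dependence on $S$, $A$ and $H$. We also do not treat non-Lipschitz rewards or general compact state spaces, which their upper bound allows. Whether a decentralized method can attain these rates is open.

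# Appendix

## A Proof of Theorem 4.1

We drop the index $h$. For the converse, put $u=\mu-\tilde\mu$. Then $\Gamma=-\sum_s\langle u(s),Wu(s)\rangle$. If $W$ is PSD, this is negative unless $Wu=0$.

The main claim has three steps:

- We derive a Lyapunov inequality for $W$.
- We show that it forces either positivity of $W$ or a degenerate structure.
- We exclude the degenerate structure in each case.

Let $\deg(\alpha)=\int W(\alpha,\beta)\,d\beta$. Players of degree zero affect neither $\Gamma$ nor $\langle f,Wf\rangle$, so all integrals below run over $I=\{\deg>0\}$. Write $\bar Wf=(Wf)/\deg$. This operator takes weighted averages.

**Step 1: A Lyapunov inequality.** Fix $\rho_0,\rho_1\in\Delta(\mathcal S\times\mathcal A)$. Let $\rho_t=(1-t)\rho_0+t\rho_1$, and let $\bar\rho_t$ be its state marginal. Define

$$\psi_\alpha(t)=-\big\langle\rho_1-\rho_0,\ r(\cdot,\cdot,\deg(\alpha)\bar\rho_t)\big\rangle .$$

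These functions are continuous and uniformly bounded. For $f:I\to[0,1]$, the profile $\alpha\mapsto\rho_{f(\alpha)}$ has aggregate $\deg(\alpha)\bar\rho_{\bar Wf(\alpha)}$. For two such profiles, weak monotonicity reads

$$-\Gamma=\int(f-\tilde f)\big[\psi_\alpha(\bar Wf)-\psi_\alpha(\bar W\tilde f)\big]d\alpha\ge0.\tag{A.1}$$

Now let $|f|\le1$ and $0<\eta<1/2$. Apply (A.1) to $t+\eta f$ and the constant $t$. Integrate over $t\in[\eta,1-\eta]$ and divide by $\eta^2$. For $|u|\le1$,

$$\frac1\eta\int_\eta^{1-\eta}[\psi_\alpha(t+\eta u)-\psi_\alpha(t)]\,dt=\frac1\eta\int_{1-\eta}^{1-\eta+\eta u}\psi_\alpha-\frac1\eta\int_\eta^{\eta+\eta u}\psi_\alpha .$$

This is uniformly bounded and tends to $u\,[\psi_\alpha(1)-\psi_\alpha(0)]$ as $\eta\to0$. Put $b(\alpha)=[\psi_\alpha(1)-\psi_\alpha(0)]/\deg(\alpha)$. Dominated convergence gives $\int b\,f\,Wf\ge0$. Hence the integrable symmetric kernel

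$$\Sigma(\alpha,\beta)=(b(\alpha)+b(\beta))\,W(\alpha,\beta)$$

is PSD on bounded functions.

**Step 2: Two alternatives.** Let $Z=\{b\le0\}$. If $Z$ is null, Fubini's theorem gives, for bounded $f$,

$$\langle f,Wf\rangle=\int_0^\infty\big\langle e^{-tb}f,\ \Sigma\,e^{-tb}f\big\rangle\,dt\ge0 .$$

By density, $W$ is then PSD.

Suppose instead that $Z$ has positive measure. Since $W\ge0$ pointwise, every $E\subset Z$ satisfies $\langle1_E,\Sigma1_E\rangle\le0$, so this number is zero. The Cauchy–Schwarz inequality for $\Sigma$ gives $\langle1_E,\Sigma1_{E'}\rangle=0$ for all $E'\subset I$. Therefore

$$(b(\alpha)+b(\beta))\,W(\alpha,\beta)=0\quad\text{a.e. on }Z\times I.\tag{A.2}$$

**Step 3: Excluding the second alternative.** In case 1, choose $\bar\rho_0\ne\bar\rho_1$ and suppose that $Z$ has positive measure. By (A.2), $\bar W1_Z=0$ almost everywhere on $\{b<0\}$, and $\bar W1_Z=1$ almost everywhere on $\{b=0\}$. So (A.1) is an equality for $f=1_Z$ and $\tilde f=0$. The two aggregates differ by $(W1_Z)(\bar\rho_1-\bar\rho_0)$, and $\int W1_Z=\int_Z\deg>0$. This contradicts strictness.

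In case 2, suppose that $W$ is not PSD. Then $Z$ has positive measure for every choice of $\rho_0,\rho_1$. Since $W>0$ almost everywhere, (A.2) makes $b$ almost everywhere constant, and then zero. Write $G_\alpha(\rho)=r(\cdot,\cdot,\deg(\alpha)\bar\rho)$. Using a countable dense set of pairs and continuity, we obtain, for almost every $\alpha$,

$$\langle G_\alpha(\rho_1)-G_\alpha(\rho_0),\rho_1-\rho_0\rangle=0\quad\text{for all }\rho_0,\rho_1 .$$

Let $o$ be the uniform distribution. Applying this identity to the three pairs among $o,\rho_0,\rho_1$ gives

$$\langle G_\alpha(\rho_0)-G_\alpha(o),\rho_1-o\rangle=-\langle G_\alpha(\rho_1)-G_\alpha(o),\rho_0-o\rangle .$$

The left side is therefore $\omega_\alpha(\rho_0-o,\rho_1-o)$ for a uniformly bounded skew bilinear form $\omega_\alpha$ on vectors with zero sum. With $u=\rho-\tilde\rho$, it follows that

$$\Gamma(\rho,\tilde\rho)=\int\omega_\alpha\big((\bar Wu)^\alpha,u^\alpha\big)\,d\alpha .$$

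By scaling around $o$, the right side is a negative semidefinite quadratic form on bounded zero-sum fields $u$. It vanishes on every field $u^\alpha=f(\alpha)v$ with $v$ fixed. Such fields span the space, and the zeros of a semidefinite form are a subspace. Hence $\Gamma\equiv0$, contrary to the hypothesis. ∎

## B Proof of Proposition 5.1

The proof has four steps:

- We combine monotonicity with (2) into a three-point inequality.
- We use it to bound the number of dilations.
- We show that $800k$ cuts produce a certificate.
- We convert the certificate into a distance bound.

**Step 1: A three-point inequality.** Let $x,x'\in X$, $u=x'-x$ and $\Delta=F(x')-F(x)$. We claim that

$$\langle\Delta,u+f\rangle\ge-\|Bf\|\,\|u+f\|\quad\text{for all }f\in\mathcal H.\tag{B.1}$$

The set $X-X$ is convex and symmetric, and its span is dense. So it suffices to treat $f=t(a-b)$ with $t>0$ and $a,b\in X$. Fix $\theta\in(0,1)$ and an integer $n\ge t/\theta$. For $0\le i\le n$, put

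$$x_i=\theta b+(1-\theta)(x+iu/n).$$

Both $x_i$ and $x_i+f/n$ lie in $X$. Let $u_\theta=(1-\theta)u$. Monotonicity gives $\langle F(x_{i+1}+f/n)-F(x_i),u_\theta+f\rangle\ge0$. By (2),

$$\langle F(x_{i+1})-F(x_i),u_\theta+f\rangle\ge-\tfrac1n\|Bf\|\,\|u_\theta+f\| .$$

Summing over $i$ and letting $\theta\to0$ proves (B.1).

**Step 2: A run has at most $300\,d(\sigma)$ dilations.** During a run, $M\succeq\sigma I$. Define the trace-class operator

$$\Theta=\sigma^{-1}M^{-1/2}B^*BM^{-1/2}.$$

The potential $\log\det(I+\Theta)$ is nonnegative and is initially at most $d(\sigma)$.

Consider a dilation. Let $u=y-w$, $\Delta=F(y)-F(w)$ and $t=\|\hat\Delta\|_{M^{-1}}$. Let $e=M^{-1/2}\hat\Delta/t$, which is a unit vector. The test in Line 4 gives $\|u\|_M\le t$ and $\sqrt\delta\le t$. Hence

$$\|M^{-1/2}\Delta-te\|\le\frac{2\zeta}{\sqrt\sigma}\le\frac{\sqrt\tau R}{50}\le\frac t{10}.$$

Set $q=\langle e,\Theta(I+\Theta)^{-1}e\rangle\in[0,1]$ and choose $f=-2tM^{-1/2}(I+\Theta)^{-1}e$. Then $\|u+f\|_M\le3t$, so $\|u+f\|\le3t/\sqrt\sigma$. Also,

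$$\|Bf\|^2=4\sigma t^2\langle e,\Theta(I+\Theta)^{-2}e\rangle\le4\sigma t^2q .$$

The right side of (B.1) is thus at least $-6t^2\sqrt q$. Its left side is at most

$$t\,\langle e,M^{1/2}(u+f)\rangle+0.3t^2\le t^2-2t^2(1-q)+0.3t^2 .$$

It follows that $0.7\le2q+6\sqrt q\le8\sqrt q$, and so $q\ge1/150$.

The new metric is $M^{1/2}(I+e\otimes e)M^{1/2}$. The determinant in the potential therefore becomes

$$\frac{\det(I+\Theta+e\otimes e)}{\det(I+e\otimes e)}=\det(I+\Theta)\,\frac{1+\langle e,(I+\Theta)^{-1}e\rangle}2=\det(I+\Theta)\Big(1-\frac q2\Big).$$

Each dilation lowers the potential by at least $1/300$, which proves the claim.

Since $d$ is nonincreasing, no run with $k\ge k(\tau)$ is abandoned. A run takes $O(k)$ rounds and $k$ doubles, so the algorithm stops after $O(k(\tau))$ rounds.

**Step 3: The cuts produce a certificate.** Consider a run that reaches $N=800k$ cuts. Let $c_i$ and $M_i$ be the center and metric at cut $i$. We claim that

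$$\min_{i\le N}\langle v_i,y_i-x\rangle<\delta\quad\text{whenever }\|x-x_0\|\le R.\tag{B.2}$$

Suppose that some $x$ violates (B.2). Projection is nonexpansive in the $M_i$-norm, so $\|y_i-w_i\|_{M_i}\le\|y_i-c_i\|_{M_i}$. Because no dilation occurred,

$$\|v_i-M_i(c_i-y_i)\|_{M_i^{-1}}^2\le\|c_i-y_i\|_{M_i}^2+\delta .$$

Expanding the square gives $\langle v_i,c_i-y_i\rangle\ge\frac12(\|v_i\|_{M_i^{-1}}^2-\delta)$. Adding $\langle v_i,y_i-x\rangle\ge\delta$ yields

$$\langle v_i,c_i-x\rangle\ge\tfrac12\big(\|v_i\|_{M_i^{-1}}^2+\delta\big)\ge\sqrt\delta\,\|v_i\|_{M_i^{-1}}.\tag{B.3}$$

Let $M$ be the final metric. Let $E$ be spanned by $x-x_0$, the $v_i$, and the dilation vectors. It is finite-dimensional and invariant under $M$. On $x_0+E$, consider

$$\mathbb P=\mathcal N\Big(x_0,\frac\delta{9\sigma}I\Big),\qquad\mathbb Q=\mathcal N\Big(x,\frac\delta9M^{-1}\Big),\qquad Z_j=\mathbb E_{\mathbb P}\exp\Big(-\sum_{i\le j}\ell_i\Big).$$

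A log-concave probability density gives mass at least $1/e$ to every half-space containing its mean [Lovász and Vempala, 2007, Lemma 5.12]. The reweighted Gaussian before cut $j$ is log-concave with mean $c_j$. Moreover, $\ell_j\ge1$ on $\{\xi:\langle v_j,\xi-c_j\rangle\ge0\}$, and $\ell_j\ge0$ everywhere. Hence

$$Z_j/Z_{j-1}\le1-e^{-1}(1-e^{-1})\le e^{-0.26}.$$

Next, $M\succeq M_i$ and (B.3) give $\mathbb E_{\mathbb Q}\ell_i\le\mathbb E(\mathsf z-2)_+\le0.01$, where $\mathsf z$ is standard normal. Each of the at most $300k$ dilations doubles $\det(M/\sigma)$. Since $\sigma M^{-1}\preceq I$,

$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le\frac{9\sigma R^2}{2\delta}+\frac12\log\det\frac M\sigma\le72k+150k\log2\le176k .$$

Jensen's inequality now gives

$$0.26N\le-\log Z_N\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\sum_i\mathbb E_{\mathbb Q}\ell_i\le176k+0.01N .$$

This forces $N\le704k$, a contradiction. So (B.2) holds.

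**Step 4: The distance bound.** By (B.2) and the minimax theorem, the minimum in Line 7 is at most $\delta$. Since $\|x_\phi-x_0\|\le R$, we get

$$\sum_i\omega_i\langle v_i,y_i-x_\phi\rangle\le\delta .$$

The optimality condition in Line 3 says that $v_i\in\hat F(y_i)+\partial\phi(y_i)$. Strong monotonicity gives

$$\langle v_i,y_i-x_\phi\rangle\ge\tau\|y_i-x_\phi\|^2-\zeta\|y_i-x_\phi\|\ge\frac\tau2\|y_i-x_\phi\|^2-\frac{\zeta^2}{2\tau}.$$

By convexity, the squared distance from the output to $x_\phi$ is at most $2\delta/\tau+\zeta^2/\tau^2\le R^2/4$. If the algorithm returns in Line 5, the same inequality with $v=0$ gives $\|y-x_\phi\|\le\zeta/\tau\le R/2$. ∎

## C Proofs of Theorems 5.2, 5.3 and 5.4

### C.1 Proof of Theorem 5.2

Let $x_j^*$ be the zero of $F+\partial\phi_j$ for $j\ge1$. The bound on $\zeta_0$ gives

$$\zeta\le\frac{\tau_0R_0}{200m^2}\le\frac{\tau_jR_{j-1}}{400}\qquad(1\le j\le m).$$

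So every call meets the error requirement of Proposition 5.1.

**Step 1: Tracking the solutions.** We show by induction that $\|x_j-x_j^*\|\le R_j$. First, $\|x_0-x_1^*\|\le R_0$. For $j\ge2$, the vector $\tau_j(x_{j-1}-x_j^*)$ belongs to $(F+\partial\phi_{j-1})(x_j^*)$. Monotonicity gives $\langle x_{j-1}-x_j^*,x_j^*-x_{j-1}^*\rangle\ge0$, and hence

$$\|x_{j-1}-x_j^*\|^2+\|x_j^*-x_{j-1}^*\|^2\le\|x_{j-1}-x_{j-1}^*\|^2\le R_{j-1}^2.\tag{C.1}$$

Three halvings give $\|x_j-x_j^*\|\le R_{j-1}/8\le R_j$. Proposition 5.1 also gives the stated number of rounds.

**Step 2: A small residual.** The vector $v^*=\sum_{j=1}^m\tau_j(x_{j-1}-x_m^*)$ belongs to $(F+\partial g)(x_m^*)$. By (C.1), $\|x_{j-1}-x_m^*\|\le\sum_{i\ge j-1}R_i\le2R_{j-1}$. Therefore

$$\|v^*\|\le4\tau_0R_0\sum_jj^{-2}\le7\tau_0R_0,\qquad\kappa R_m\le\tau_0R_0 .$$

We have $x_m^*=\mathrm{prox}_{g/\kappa}(x_m^*-(F(x_m^*)-v^*)/\kappa)$. The proximal map is nonexpansive, so

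$$\kappa\|x^+-x_m\|\le3\kappa R_m+\zeta+\|v^*\|\le11\tau_0R_0 .$$

Finally, the vector $\kappa(x_m-x^+)-\hat F(x_m)+F(x^+)$ belongs to $(F+\partial g)(x^+)$ and has norm at most $23\tau_0R_0$. By (1), $\mathrm{Exploit}(x^+)\le46H\tau_0\le\varepsilon$. ∎

### C.2 Proof of Theorem 5.3

By Theorem 4.1, strictness implies that all graphons are PSD. In either case, Lemma E.1 gives $d(\sigma)\le CSH(\kappa/\sigma)^{1/p}$. Hence

$$k(\tau)\le1+C(SH)^{\frac p{1+p}}(\kappa/\tau)^{\frac1{1+p}}.\tag{C.2}$$

Sum this over $\tau=\tau_1,\dots,\tau_m$. The second terms form a geometric series with ratio at most $2^{-1/3}$. The first terms contribute $m=O((LSAH/\varepsilon)^{1/3})$, which is absorbed because $p\le2$. Solving for $\varepsilon$ gives the rate in $T$. ∎

### C.3 Proof of Theorem 5.4

For $x,x'\in X$ with policies $\pi,\pi'$, let $\mathsf K(x,x')=\int\sum x\log(\pi/\pi')\,d\alpha$. This is the KL divergence between the two trajectory laws, averaged over players. Data processing and Pinsker's inequality at each stage give

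$$\mathsf K(x,x')\ge\|x-x'\|^2/(2H).\tag{C.3}$$

For $\bar x=(1-t)x+tx'$, direct expansion gives

$$(1-t)g(x)+tg(x')-g(\bar x)=\lambda\big[(1-t)\mathsf K(x,\bar x)+t\,\mathsf K(x',\bar x)\big]\ge\frac{\lambda t(1-t)}{2H}\|x-x'\|^2 .$$

So $g$ is $(\lambda/H)$-strongly convex, and the NE occupancy $x^*$ is the unique zero of $F+\partial g$. After $n$ calls to Algorithm 1 with $\phi=g$, we have a point $x$ with $\|x-x^*\|\le2^{-n}R_0$.

Query $F(x)$ and output the regularized best response $\hat\pi$, with occupancy $\hat x$. Its Bellman equation is $r_h+P_hV_{h+1}-V_h=\lambda\log\hat\pi_h$. Summing this against $x^*$ gives

$$\lambda D(\hat\pi)=\langle F(x),x^*-\hat x\rangle+g(x^*)-g(\hat x).$$

Since $x^*$ is an NE, the right side is at most $\langle F(x)-F(x^*),x^*-\hat x\rangle\le2H\kappa\,2^{-n}$. Take $n=\lceil\log_2(2H\kappa/(\lambda\varepsilon))\rceil$ and apply (C.2) with $\tau=\lambda/H$. ∎

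## D Proofs of Theorem 6.1 and Corollary 6.2

The proof of the theorem has three steps:

- We build a game from a Gaussian matrix $G$.
- We show that small exploitability yields an approximate solution of $G\xi=\mathbf1$.
- We simulate the learner with products by $G$ and $G^\top$.

**Step 1: Construction of the game.** Let $n=32T$, and let $G\in\mathbb R^{n\times n}$ have independent standard normal entries. Put $\vartheta=1/(100\sqrt{\log n})$ and $\xi^*=\vartheta G^{-1}\mathbf1$. Let $\mathcal G$ be the event

$$\max_{i,j}|G_{ij}|\le3\sqrt{\log n},\qquad\|G\|\le3\sqrt n,\qquad\|\xi^*\|_\infty\le1 .$$

The first two conditions hold with probability $1-o(1)$. By rotation invariance, $G^{-1}\mathbf1$ has a uniform direction. Its length is distributed as $\sqrt n/|\mathsf z|$ with $\mathsf z$ standard normal, because $1/\|G^{-1}e_1\|$ is the distance from the first row to the span of the others. A uniform unit vector has sup norm at most $2\sqrt{\log n/n}$ with probability $1-o(1)$. Hence $\mathbb P(\mathcal G)\ge0.95$ for large $n$.

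Divide each of $[0,\frac14]$ and $[\frac34,1]$ into $n$ equal intervals. On each interval place a horizontally rescaled copy of $\frac12(\cos2\pi t-\cos4\pi t)$, $0\le t\le1$. Collect these functions in the vectors $\Phi=(\Phi_i)$ for $[0,\frac14]$ and $\Psi=(\Psi_i)$ for $[\frac34,1]$. Each function is bounded by $1$, is $12\pi n$-Lipschitz, is orthogonal to affine functions, and has squared norm $\nu=1/(16n)$.

Choose the parameters

$$(\sigma_n,K_n,\eta)=\begin{cases}(0,\ 3\sqrt{\log n},\ 0)&\text{for part 1},\\(3\sqrt n,\ 3\sqrt n,\ n^{-4})&\text{for part 2},\end{cases}\qquad a_n=\frac1{160K_nn^\gamma}.$$

At both stages we use the graphon $W=W_0+a_nK$, where $W_0(\alpha,\beta)=\frac14(1+\alpha\beta)$ and

$$K(\alpha,\beta)=\begin{pmatrix}\Phi(\alpha)\\\Psi(\alpha)\end{pmatrix}^{\!\top}\begin{pmatrix}\sigma_nI&G\\G^\top&\sigma_nI\end{pmatrix}\begin{pmatrix}\Phi(\beta)\\\Psi(\beta)\end{pmatrix}.$$

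On $\mathcal G$ we have $|K|\le K_n$ and $|K(\alpha,\beta)-K(\alpha',\beta)|\le40K_n(n|\alpha-\alpha'|)^\gamma$. So $W\in\mathcal W_\gamma$, and in part 2 it is PSD.

Every aggregate of player $\alpha$ has mass $\deg(\alpha)=\frac14+\frac\alpha8$. The label can therefore be read from the aggregate through $\alpha(z)=\min\{1,(8\|z\|_1-2)_+\}$. Define

$$b_1=(\tfrac12-\alpha)_+-W_01_{[1/2,1]},\qquad b_2=(\alpha-\tfrac12)_+-W_01_{[0,1/2]}+a_n\nu\vartheta\,\Phi^\top\mathbf1 .$$

Both functions are bounded by $1$, are $2$-Lipschitz, and do not depend on $G$.

Let $\mathcal S=\mathcal A=\{\pm1\}^2$. The initial state is fixed, and the second state equals the first action. Write $s=(s^1,s^2)$ and $m_i(z)=\sum_ss^iz(s)$. At both stages, set

$$r(s,a,z)=\frac12+\frac1{40}\Big[s^1\big(m_2(z)+b_1(\alpha(z))\big)+s^2\big(b_2(\alpha(z))-m_1(z)\big)\Big]-\eta z(s).$$

This reward lies in $[0,1]$, and its Lipschitz constant is at most $34/40+\eta\le1$.

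In $\Gamma$, the terms with $b_1$ and $b_2$ cancel because the mass of each aggregate is fixed. The terms with $m_1$ and $m_2$ cancel because $W$ is symmetric. Hence, with $u=\mu-\tilde\mu$,

$$\Gamma=-\eta\sum_s\langle u(s),Wu(s)\rangle .$$

On $\mathcal G$, the game is thus weakly monotone in part 1 and strictly weakly monotone in part 2.

**Step 2: From exploitability to a linear system.** Given a profile, let $x(\alpha),y(\alpha)\in[-1,1]$ be the means of the two coordinates of the second state. Put $u=Wy+b_1$ and $w=b_2-Wx$. Every point of $[-1,1]^2$ is the mean of some mixed action, so

$$40(\mathrm{Exploit}+\eta)\ge\mathcal E:=\max_{|x'|,|y'|\le1}\big[\langle u,x'-x\rangle+\langle w,y'-y\rangle\big].$$

On $\mathcal G$, the pair $x^*=1_{[0,1/2]}+\Psi^\top\xi^*$, $y^*=1_{[1/2,1]}$ is feasible. Since $G\xi^*=\vartheta\mathbf1$, its functions $u$ and $w$ are

$$u^*=(\tfrac12-\alpha)_+,\qquad w^*=(\alpha-\tfrac12)_+-a_n\nu\sigma_n\Psi^\top\xi^* .$$

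We have $a_n\nu\sigma_n\le\frac14$, so $w^*$ vanishes on $[0,\frac12]$ and is nonnegative on $[\frac12,1]$. By the symmetry of $W$,

$$\langle u,x^*-x\rangle+\langle w,y^*-y\rangle=\langle u^*,x^*-x\rangle+\langle w^*,y^*-y\rangle\ge\frac14\int_0^{1/4}(1-x).$$

Take $x'=x^*$ and $y'=y^*+\sum_i\mathrm{sign}(\langle w,\Phi_i\rangle)\Phi_i$. This gives

$$\mathcal E\ge\frac14\int_0^{1/4}(1-x)+\sum_i|\langle w,\Phi_i\rangle| .$$

Define $\xi_j=\langle\Psi_j,x\rangle/(\nu\vartheta)$. Then $\|\xi\|_\infty\le4/\vartheta\le n$. The range of $W_0$ consists of affine functions, so

$$\langle w,\Phi_i\rangle=a_n\nu^2\vartheta\,(\mathbf1-G\xi)_i+a_n\nu\sigma_n\langle\Phi_i,1-x\rangle .$$

The absolute values of the last terms sum to at most $\frac14\int_0^{1/4}(1-x)$. We conclude that, on $\mathcal G$,

$$40(\mathrm{Exploit}+\eta)\ge a_n\nu^2\vartheta\,\|G\xi-\mathbf1\|_1.\tag{D.1}$$

**Step 3: Simulation.** The first-stage aggregates do not depend on $G$. The second-stage aggregates require applying $W$ to four functions, which takes eight products with $G$ or $G^\top$. The aggregates and the known rewards determine the oracle's answer for any $\lambda$. Thus the learner, followed by the map $x\mapsto\xi$, is an algorithm with at most $8T=n/4$ products. Outside $\mathcal G$, we output $\xi=0$ if the learner fails to produce a valid profile within $T$ rounds.

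By Lemma E.2, with probability at least $0.95-0.25=0.7$, the event $\mathcal G$ holds and $\|G\xi-\mathbf1\|_1>\frac1{100}\sqrt{n/\log n}$. Then (D.1) gives

$$\mathrm{Exploit}\ge c\,a_nn^{-3/2}/\log n-\eta .$$

By averaging, some fixed $G\in\mathcal G$ has this property with probability at least $0.7$ over the learner's randomness. Substituting the two values of $a_n$ proves both parts, since $\eta\le n^{-4}$ is negligible. ∎

**Proof of Corollary 6.2.** By (C.3), $D\le\lambda^2$ places the output within $2\lambda$ of the regularized NE occupancy. The unregularized exploitability of that NE is at most $2\lambda\log4$. By (1) and (2), unregularized exploitability is Lipschitz on $X$, with an absolute constant for these games. So the output has unregularized exploitability at most $C\lambda$ with probability at least $1/2$.

The regularized oracle can be simulated from the rewards and aggregates, so Theorem 6.1 applies. It gives $C\lambda\ge c\,T^{-1-p}(\log T)^{-3/2}$, with $p=\frac12+\gamma$ or $p=1+\gamma$ respectively. ∎

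## E Supporting Lemmas

The first lemma is a form of the classical eigenvalue estimates for Hölder kernels (see Kühn [1987] for the PSD case).

**Lemma E.1.** *Let $W\in\mathcal W_\gamma$. Let $p=\frac12+\gamma$, or let $W$ be PSD and $p=1+\gamma$. Then, for all $t>0$,*

$$\sum_j\log\big(1+s_j(W)^2/t^2\big)\le Ct^{-1/p}.$$

*Proof.* Let $\Pi_n$ be the projection onto step functions on $n$ equal intervals. We first show that

$$\sum_{j>2n}s_j^2\le4n^{1-2p}.\tag{E.1}$$

For $p=\frac12+\gamma$, this follows from $\sum_{j>n}s_j^2\le\|W-\Pi_nW\|_{\mathrm{HS}}^2\le n^{-2\gamma}$.

Now let $W$ be PSD. The number $\mathrm{tr}(\Pi_nW\Pi_n)$ is the average of $W$ over the $n$ diagonal squares. Along dyadic refinements it increases to $\mathrm{tr}\,W$, so $\mathrm{tr}\,W\le1$. The oscillation of $W$ on each square is at most $2n^{-\gamma}$. Therefore

$$\sum_{j>n}s_j\le\mathrm{tr}\,W-\mathrm{tr}(\Pi_nW\Pi_n)\le2n^{-\gamma}.$$

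This gives $s_{2n}\le2n^{-1-\gamma}$, and multiplying the two bounds gives (E.1).

From (E.1) we get $s_{3n}\le2n^{-p}$. Together with $s_1\le1$, this yields $s_j\le Cj^{-p}$. For $t\le1$, take $n=\lceil t^{-1/p}\rceil$. The terms with $j\le2n$ contribute at most $\sum_{j\le2n}\log(1+C(n/j)^{2p})=O(n)$. The remaining terms contribute at most $4n$ by (E.1). For $t>1$, the whole sum is at most $t^{-2}\le t^{-1/p}$. ∎

The second lemma plays the role of the matrix-game lower bounds cited in Section 2. We need an $\ell_1$ residual for a fixed right-hand side, so we give a direct proof.

**Lemma E.2.** *Let $n\ge C$, and let $G\in\mathbb R^{n\times n}$ have independent standard normal entries. Suppose that a randomized algorithm computes at most $n/4$ adaptive products with $G$ or $G^\top$ and outputs $\xi$ with $\|\xi\|_\infty\le n$. Then*

$$\mathbb P\Big(\|G\xi-\mathbf1\|_1\le\tfrac1{100}\sqrt{n/\log n}\Big)\le\tfrac14 .$$

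*Proof.* Fix the algorithm's random seed and call the event $E$. Add the query $G\xi$, and pad so that there are exactly $q=\lfloor n/4\rfloor+1$ queries. The answers then determine $E$.

*The unexplored corner.* We construct a filtration $\mathcal F_t$ that contains the first $t$ answers and has two properties.

- In $\mathcal F_t$-measurable orthonormal bases, all entries of $G$ are $\mathcal F_t$-measurable except for an $(n-t)\times(n-t)$ corner $G_t$. This corner is standard Gaussian and independent of $\mathcal F_t$.
- We have $|\det G|=\chi_1\cdots\chi_t\,|\det G_t|$. The $\chi_i$ are $\mathcal F_t$-measurable independent chi variables, and $\chi_i$ has $n-i+1$ degrees of freedom.

Start with $G_0=G$. The next product with $G$ is determined by $\mathcal F_t$ and $G_tv$, for some $\mathcal F_t$-measurable unit vector $v$. Reveal $G_tv$. Rotate the bases of the corner so that $v=e_1$ and $G_tv=\chi_{t+1}e_1$. The other columns remain independent standard Gaussians. Now reveal the first row as well. Then

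$$G_t=\begin{pmatrix}\chi_{t+1}&*\\0&G_{t+1}\end{pmatrix},$$

and both properties persist. Products with $G^\top$ are handled symmetrically.

*A change of measure.* For $0<\theta<1$, let $\mathbb P_\theta$ have density $|\det G|^{-\theta}/Z_\theta$ with respect to $\mathbb P$. The variable $|\det G|$ is a product of independent chi variables with $1,\dots,n$ degrees of freedom. Hence $Z_\theta<\infty$, and $Z_\theta\to\infty$ as $\theta\uparrow1$.

Let $Y=\chi_1\cdots\chi_q$. Independence of the corner gives $\mathbb P_\theta(E)=\mathbb E[1_EY^{-\theta}]/\mathbb E[Y^{-\theta}]$. By the Cauchy–Schwarz and Jensen inequalities,

$$\mathbb P(E)^2\le\mathbb P_\theta(E)\,\mathbb E[Y^{-\theta}]\,\mathbb E[Y^\theta]\le\mathbb P_\theta(E)\big(\mathbb E[Y^{-2}]\,\mathbb E[Y^2]\big)^{\theta/2}.$$

For large $n$,

$$\mathbb E[Y^{-2}]\,\mathbb E[Y^2]=\prod_{k=n-q+1}^n\frac k{k-2}=\frac{n(n-1)}{(n-q)(n-q-1)}\le4 .$$

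Therefore $\mathbb P(E)^2\le2\,\mathbb P_\theta(E)$.

*The tilted system is rarely solvable.* Let $s$ be the least singular value of $G$, with left singular vector $u$. Then

$$\mathbb P_\theta(s\ge n^{-2})\le n^{2n}/Z_\theta\to0\quad\text{as }\theta\uparrow1 .$$

The law $\mathbb P_\theta$ is rotation invariant, so $u$ is uniform on the sphere up to sign. On $E\cap\{s<n^{-2}\}$,

$$|\langle u,\mathbf1\rangle|\le s\|\xi\|_2+\|u\|_\infty\|G\xi-\mathbf1\|_1\le n^{-1/2}+\tfrac1{100}\|u\|_\infty\sqrt{n/\log n}.$$

As $n\to\infty$, we have $\|u\|_\infty\le2\sqrt{\log n/n}$ with probability $1-o(1)$, and $\langle u,\mathbf1\rangle$ converges in law to a standard normal. Hence $\limsup_{\theta\uparrow1}\mathbb P_\theta(E)\le0.02+o(1)$, uniformly over algorithms. It follows that $\mathbb P(E)^2\le0.04+o(1)\le1/16$ for large $n$. Averaging over the seed completes the proof. ∎
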